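\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[colorlinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem*{informal}{Informal Theorem}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\lse}{lse}
\DeclareMathOperator{\sm}{softmax}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\KL}{KL}

\title{Private Universal Alignment:\\ The Price of Privacy under Test-Time Scaling}
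\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cai and Zheng showed that every population of users admits a policy whose $k$ independent samples win against any single response with probability $\frac{k}{k+1}$. Such a policy has to react to small minorities, so its samples may reveal who was in the training data. We ask how much of the win rate survives when the $k$ samples must be differentially private with respect to $n$ users. Our main result is that, for every fixed $k$, the optimal worst-case shortfall is $\widetilde\Theta((\eps n)^{-2/3})$, with only polylogarithmic dependence on the number of responses. The upper bound holds under pure differential privacy and the lower bound under approximate differential privacy. The exponent lies strictly between the $\frac12$ given by general private game solvers and the $1$ given by the exponential mechanism for a scalar reward. For $k=1$, it is also the optimal rate for privately drawing an election winner from an approximate maximal lottery.

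We also show that privacy loss need not accumulate over the $k$ samples. The KL-regularized equilibrium of the $(k+1)$-player alignment game is private without added noise. With $\widetilde O(k/\eps)$ users, its losing probability is within any fixed factor greater than one of $\frac1{k+1}$. This number of users is optimal up to logarithms, whereas composing per-sample guarantees requires order $k^{3/2}/\eps$.
\end{abstract}

\section{Introduction}
A language model that serves many people has to accommodate preferences that conflict. Cai and Zheng~\cite{CZ} address this through test-time scaling: the model draws $k$ responses, and each user keeps the one she likes best. They prove that a symmetric equilibrium of a $(k+1)$-player alignment game has win rate $\frac k{k+1}$ against every single-output opponent, and that this rate of \emph{universal alignment} (U-alignment) is optimal.

The guarantee forces the model to pay attention to very small groups. A response that is the favorite of more than a $\frac1{k+1}$ fraction of the users must sometimes be generated. Thus increasing $k$ makes the policy depend on finer details of the preference data, and it also gives an observer more samples from which to infer those details. This suggests the following question.
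\begin{center}
\emph{What is the best win rate of test-time scaling when the responses must keep every user \textbf{private}?}
\end{center}
For a scalar reward, the corresponding question has a classical answer. The KL-regularized optimal policy is the exponential mechanism~\cite{MT}, whose error is $\widetilde O(1/(\eps n))$. In an alignment game, the reward of a response depends on the policy, so the influence of one user feeds back through the equilibrium. We determine what this feedback costs.

\subsection{Our Model and Results}
We fix one prompt and a set $\Y$ of $m\ge2$ responses. A \emph{dataset} $D$ lists the preferences of $n$ users. Each preference is a random utility type, such as a ranking or a Plackett--Luce model (see Section~\ref{sec:prelim}).

\subsubsection{Private Alignment Rules}
For a policy $\pi\in\Delta(\Y)$, let $\loss_D(\pi)$ be the maximum, over responses $y$, of the probability that a random user in $D$ prefers $y$ to all of $k$ independent samples from $\pi$. Ties are broken at random. In the terminology of~\cite{CZ}, $\pi^{\otimes k}$ achieves $(k,1-\loss_D(\pi))$-robust alignment. Without privacy, the smallest loss is exactly $\frac1{k+1}$.

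\begin{definition}[Private Alignment Rule]\label{def:private}
A \emph{rule} maps each dataset $D$ of $n$ users to a policy $\pi_D$. It is \emph{$(\eps,\delta)$-private} if, for all datasets $D,D'$ that differ in one user and all $T\subseteq\Y^k$,
\[
\pi_D^{\otimes k}(T)\le e^\eps\,\pi_{D'}^{\otimes k}(T)+\delta .
\]
Its \emph{excess loss} is $\sup_D\loss_D(\pi_D)-\frac1{k+1}$.
\end{definition}

This is differential privacy~\cite{DMNS} for the $k$ generated responses taken together. As in private prediction~\cite{DF}, the policy itself is not published. We assume $0<\eps\le1$ throughout.

\subsubsection{Our Result}
\begin{informal}
Fix $k\ge1$, and let $m\ge n$ and $0\le\delta\le1/n$. The smallest excess loss of an $(\eps,\delta)$-private rule is
\[
(\eps n)^{-2/3},
\]
up to a factor $O(\log^2 m)$ and constants that depend on $k$. When $k$ grows and $\delta$ is inverse polynomial in $n$, $\widetilde\Theta(k/\eps)$ users are necessary and sufficient for loss $O(1/k)$.
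\end{informal}

The first statement is proved in Theorems~\ref{thm:upper} and~\ref{thm:lower}, and the second in Theorem~\ref{thm:kl} and Proposition~\ref{prop:linear}. We describe the ideas in the order in which they appear.

\paragraph{Many Samples for the Price of One.}
In self-play, every user awards each player an expected payoff of exactly $\frac1{k+1}$. Together with monotonicity of the game, this bounds the Fisher information that one sample of the KL-regularized equilibrium carries about one user by $\beta^2/k$, where $\beta$ is the weight of a user in the logits. The factor $1/k$ cancels the number of samples. Hence a policy trained for a larger budget spreads the same leakage over more responses.

\paragraph{Beyond the Square-Root Rate.}
Fisher information is an average, and privacy must also cover rare responses. For this reason our bound for the regularized equilibrium decays only as $(\eps n)^{-1/2}$. To reach the exponent $\frac23$, we average softmax policies over a log-concave distribution of logits. Each user's comparisons are transitive once her utilities are drawn, so her payoff matrix factors through a Euclidean space with small norms. This limits the volume of the distribution, which gives accuracy. Concentration of measure then gives privacy for every response at once.

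\paragraph{Why Some Loss Is Unavoidable.}
In our hard instances, a few users each shift the payoffs of all responses in one family by a tiny amount. The policy can neutralize the total shift only by placing mass on particular responses in a second family, one for each of those users. Emitting such a response exposes the user.

\paragraph{Private Maximal Lotteries.}
For $k=1$, an optimal policy is a maximal lottery~\cite{Fishburn}, the solution concept of Nash learning from human feedback~\cite{Munos}. In this case both of our bounds hold for ordinary elections with ranked ballots (Corollary~\ref{cor:elections}).

\subsection{Related Works}
\paragraph{Social Choice Theory}
U-aligned policies are closely related to the stable lotteries of Cheng et al.~\cite{CJMW}, whose independent-sampling version appears in~\cite{CRTW}. Our description of win rates by quantiles comes from this literature; see~\cite{Six,Edge}. Li et al.~\cite{Li} study private Condorcet methods and their compatibility with voting axioms. We know of no earlier tight rate for private maximal or stable lotteries.

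\paragraph{Private Equilibrium Computation}
The closest quantitative results are private multiplicative-weights and mirror-descent algorithms for bilinear games~\cite{HRU,HRRU,GGP}. For $k=1$ and $\delta>0$, these methods give excess loss $\widetilde O((\eps n)^{-1/2})$. They apply to arbitrary bounded payoffs and can publish the whole strategy. Our improvement uses the structure of individual preferences and releases only samples. In the other direction, the usual group-privacy argument gives a lower bound of order $1/(\eps n)$, up to logarithms.

\paragraph{Regularization and Privacy in Alignment}
KL regularization is known to improve statistical rates in two-player games~\cite{ZCJ}. Work on private alignment, such as~\cite{PRA}, studies learning from private preference labels. Neither addresses the win rate of $k$ private samples.\paragraph{Techniques}
Deriving privacy from concentration of a log-concave measure is the idea behind the regularized exponential mechanism of Gopi, Lee and Liu~\cite{GLL}. Our measure lives in a feature space that itself depends on the data, and its sample is not released. We use Maurey's proof of concentration~\cite{Maurey}, Vitale's bound on the Wills functional~\cite{Vitale}, and the dyadic decomposition familiar from private counting~\cite{DNPR}. Our use of a Hadamard matrix in the lower bound is inspired by reconstruction attacks~\cite{DY}.

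\section{Preliminaries}\label{sec:prelim}
\subsection{Preferences}
We use the random utility model of~\cite{CZ}. A \emph{type} $\omega$ specifies a utility distribution for each response, and every copy of a response receives an independent utility. Point masses give rankings, and shifted Gumbel distributions give Plackett--Luce preferences. Each copy also receives an independent uniform priority that breaks ties, and we regard the priority as part of the utility. Our upper bounds therefore also hold when ties count in favor of the model.

Let $W$ be the utility of an opponent's copy of $y$, and let $W_z$ be that of an independent copy of $z$. Define
\[
b_z=\Pr[W_z<W\mid W],\qquad X_\pi=\sum_z\pi(z)b_z\in[0,1],\qquad \ell_\omega(y,\pi)=\E[X_\pi^k].
\]
Then $\ell_\omega(y,\pi)$ is the probability that $y$ beats $k$ samples from $\pi$. It is a polynomial in $\pi$ and is convex on $\Delta(\Y)$. For $D=(\omega_1,\dots,\omega_n)$ we have
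\[
\loss_D(\pi)=\max_y\frac1n\sum_{v=1}^n\ell_{\omega_v}(y,\pi).
\]
The next lemma collects facts from~\cite{CZ} and a direct consequence of them. Appendix~\ref{app:prelim} contains a proof.

\begin{lemma}\label{lem:basic}
For every type $\omega$, all policies $\pi,\pi'$, and every dataset $D$:
\begin{enumerate}
\item[(1)] if $y\sim\pi$, then $\E[X_\pi^j]=\frac1{j+1}$ for all integers $j\ge0$;
\item[(2)] $\ip{\pi-\pi'}{\ell_\omega(\cdot,\pi)-\ell_\omega(\cdot,\pi')}\le0$;
\item[(3)] $\min_\pi\loss_D(\pi)=\frac1{k+1}$.
\end{enumerate}
\end{lemma}

\subsection{Tools}
We write $|\cdot|$ for the Euclidean norm and $\lse(s)=\ln\sum_ye^{s_y}$, so that $\nabla\lse=\sm$. We use three standard results.

\paragraph{Group Privacy}
If a mechanism is $(\eps,\delta)$-differentially private and $D,D'$ differ in at most $r$ users, then $\Pr_D[T]\le e^{r\eps}(\Pr_{D'}[T]+r\delta)$ for every event $T$.

\paragraph{The Pr\'ekopa--Leindler Inequality}
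If nonnegative integrable functions on $\R^d$ satisfy $f_1(x)f_2(x')\le f_3(\frac{x+x'}2)^2$ for all $x,x'$, then $\int f_1\int f_2\le(\int f_3)^2$. Moreover, marginals of log-concave functions are log-concave~\cite{Prekopa}.

\paragraph{Vitale's Inequality}
Normalize Lebesgue measure so that $\int e^{-|x|^2/2}dx=1$, and let $G$ be a standard Gaussian vector. Every compact convex set $K$ satisfies~\cite{Vitale}
\begin{equation}\label{eq:vitale}
\int e^{-\operatorname{dist}(x,K)^2/2}\,dx=\E\exp\Big(\max_{a\in K}\big[\ip aG-\tfrac12|a|^2\big]\Big)\le\exp\Big(\E\max_{a\in K}\ip aG\Big).
\end{equation}

\section{Privacy via KL Regularization: Many Samples for the Price of One}\label{sec:kl}
Let $\pi_{\rm ref}$ be a data-independent policy with full support, and let $L=\max_y\ln(1/\pi_{\rm ref}(y))$. For the uniform policy, $L=\ln m$. Charge every player of the $(k+1)$-player alignment game the penalty $\frac1{\beta n}\KL(\cdot\|\pi_{\rm ref})$. The symmetric equilibria of the resulting game are the solutions of
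\begin{equation}\label{eq:qre}
\pi(y)\ \propto\ \pi_{\rm ref}(y)\exp\Big(\beta\sum_v\ell_{\omega_v}(y,\pi)\Big).
\end{equation}

\begin{theorem}[Privacy of the Regularized Alignment Game]\label{thm:kl}
Let $\gamma\in(0,1]$, $\delta\in(0,\frac12)$ and $\beta=\frac{(k+1)L}{\gamma n}$. Equation~\eqref{eq:qre} has a unique solution $\pi_D$, and $\loss_D(\pi_D)\le\frac{1+\gamma}{k+1}$. For an absolute constant $C$, the rule $D\mapsto\pi_D$ is $(\eps,\delta)$-private whenever
\[
n\ \ge\ C\,\frac{k}{\gamma^2\eps}\,L^2\sqrt{\ln(ek)}\,\ln\frac1\delta .
\]
\end{theorem}

\begin{proof}
Let $D,D'$ differ in one user, whose type changes from $\omega$ to $\omega'$. For $t\in[0,1]$, give these two types weights $1-t$ and $t$, and let $F_t(\pi)\in\R^\Y$ be the corresponding weighted sum in~\eqref{eq:qre}.

\textbf{Existence and loss.} Brouwer's theorem gives a solution $\pi_t$. By Lemma~\ref{lem:basic}(2), any two solutions satisfy $\ip{\pi-\pi'}{\ln\pi-\ln\pi'}\le0$, so they coincide. The same lemma shows that the quadratic form of $\diag(1/\pi)-\beta\nabla F_t(\pi)$ is positive definite on the tangent space of the simplex. By the implicit function theorem, $\pi_t$ is smooth in $t$.

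Write $\beta F_t(\pi_t)=\ln(\pi_t/\pi_{\rm ref})+\lambda$ with $\lambda$ a scalar. Averaging under $\pi_t$ and using Lemma~\ref{lem:basic}(1) gives $\lambda\le\frac{\beta n}{k+1}$. Hence
\begin{equation}\label{eq:klloss}
\max_y\frac1nF_t(\pi_t)(y)\le\frac1{k+1}+\frac L{\beta n}=\frac{1+\gamma}{k+1}.
\end{equation}

\textbf{Average sensitivity.} Let $\xi=\frac d{dt}\ln\pi_t$ and $h=\ell_{\omega'}(\cdot,\pi_t)-\ell_\omega(\cdot,\pi_t)$, and let $\|\cdot\|$ be the norm of $L^2(\pi_t)$. Then $\E_{\pi_t}\xi=0$ and
\begin{equation}\label{eq:xi}
\xi=\beta h+\beta\nabla F_t(\pi_t)[\pi_t\xi]-\dot\lambda .
\end{equation}
Taking the inner product with $\pi_t\xi$ and applying Lemma~\ref{lem:basic}(2) gives $\|\xi\|^2\le\beta\|\xi\|\|h\|$. The vector $h$ is a difference of two nonnegative vectors. By Jensen's inequality and Lemma~\ref{lem:basic}(1), each has squared norm at most $\frac1{2k+1}$. Therefore
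\begin{equation}\label{eq:fisher}
\|\xi\|^2\le\beta^2/k .
\end{equation}

\textbf{Pointwise sensitivity.} For any user and any opponent copy, write $X=X_{\pi_t}$. Since $\dot X=-\sum_z\pi_t(z)\xi(z)(1-b_z)$, Cauchy--Schwarz gives $|\dot X|\le\|\xi\|\sqrt{1-X}$. Also
\[
X^{k-1}\sqrt{1-X}\le2^{1-k}+k^{-2}+2X^k\sqrt{2\ln(ek)/k}.
\]
Here the first term covers $X<\frac12$, the second covers $\frac12\le X<1-2\ln(ek)/k$, and the third covers the rest. Averaging over users with~\eqref{eq:klloss} and using~\eqref{eq:fisher}, we get for every $y$
\[
\big|\nabla F_t(\pi_t)[\pi_t\xi](y)\big|\le nk\,\|\xi\|\cdot O\big(k^{-3/2}\sqrt{\ln(ek)}\big)=O\big(\beta n\sqrt{\ln(ek)}/k\big).
\]
In~\eqref{eq:xi}, the scalar $\dot\lambda$ is the $\pi_t$-mean of the other two terms. Moreover, $|h(y)|\le1$ and $\beta n/k\ge\ln2$. Thus, for an absolute constant $C'$,
\[
\max\big\{\beta,\ \max_y|\xi(y)|\big\}\le B:=C'\beta^2n\sqrt{\ln(ek)}/k .
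\]
The assumption on $n$ gives $B\,(6+\ln(1/\delta))\le\eps$. In particular, $B\le1$.

\textbf{Privacy of the $k$ samples.} Let $\Lambda=\ln(\pi_0/\pi_1)=-\int_0^1\xi\,dt$. Then $|\Lambda|\le B$ and $\pi_0\le e\,\pi_t$, so~\eqref{eq:fisher} gives $\E_{\pi_0}\Lambda^2\le eB^2/k$. We use $e^a\le1+a+a^2$ for $|a|\le1$ twice. First, $\E_{\pi_0}e^{-\Lambda}=1$ implies $\E_{\pi_0}\Lambda\le\E_{\pi_0}\Lambda^2$. Second,
\[
\E_{\pi_0}e^{\Lambda/B}\le1+2\,\E_{\pi_0}\Lambda^2/B^2\le1+6/k .
\]
By Markov's inequality, the sum of $\Lambda$ over $k$ independent samples exceeds $\eps$ with probability at most $e^{6-\eps/B}\le\delta$. This implies $(\eps,\delta)$-privacy.
\end{proof}

\subsection{Tightness of the Linear Dependence on $k$}
The following bound applies even to multi-output policies. Its proof is in Appendix~\ref{app:kl}.

\begin{proposition}\label{prop:linear}
Let $m\ge64k$, $\eps n\ge128$ and $\delta\le1/n$. For every $(\eps,\delta)$-differentially private mechanism that outputs $k$ responses, there is a dataset on which some response beats all of them with probability at least $\frac1{k+1}+\frac1{4\eps n}$. For a rule $D\mapsto\pi_D$, the conclusion also holds if we only assume that one sample from $\pi_D$ is $(\eps,0)$-differentially private.
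\end{proposition}

So loss $O(1/k)$ requires $n=\Omega(k/\eps)$. Advanced composition would allot each sample a pure privacy budget of order $\eps/\sqrt k$. By the last sentence of the proposition, any rule certified in that way requires $n=\Omega(k^{3/2}/\eps)$.

\section{Privacy via Log-Concave Smoothing: The Optimal Rate}\label{sec:upper}
\begin{theorem}[Upper Bound]\label{thm:upper}
For all $k,m,n$ and $\eps$, there is an $(\eps,0)$-private rule with excess loss
\[
O\bigg(\frac{k^{7/3}\ln^2(mn)}{(\eps n)^{2/3}}\bigg).
\]
\end{theorem}

We first reduce this to a statement about bilinear games. Missing proofs in this section are in Appendix~\ref{app:upper}.

\subsection{From Alignment to Factorizable Games}
Call a matrix \emph{$\Gamma$-factorizable} if it equals $\Phi\Psi$, where every row of $\Phi$ and every column of $\Psi$ has squared norm at most $\Gamma$.

\begin{theorem}[Private Play in Factorizable Games]\label{thm:game}
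Let $J$ be a finite set, and let $\Z\subseteq\Delta(J)$ be a compact convex set containing the uniform distribution. Suppose that each type $\omega$ has a $\Gamma$-factorizable matrix $A_\omega\in\R^{\Y\times J}$, where $\Gamma\ge\max\{\ln m,\ln|J|\}$. Put $A_D=\frac1n\sum_vA_{\omega_v}$. For every $N\ge1$ there is a rule such that:
\begin{enumerate}
\item[(1)] $\min_{\zeta\in\Z}\pi_D^\top A_D\zeta\ \ge\ \max_\pi\min_{\zeta\in\Z}\pi^\top A_D\zeta-8\Gamma/N$ for every $D$;
\item[(2)] $|\ln\pi_D(y)-\ln\pi_{D'}(y)|\le40\,\Gamma N^{3/2}\sqrt{\ln(emN)}\,/\,n$ for every $y$ and all $D,D'$ that differ in one user.
\end{enumerate}
\end{theorem}

The loss of a product policy is not linear in $\pi$. It becomes linear once we let the opponent also choose a tangent plane.

\begin{lemma}\label{lem:reduce}
Let $\Gamma=2k(1+\lceil\log_2m\rceil)$. There are $J$, $\Z$ and $(A_\omega)$ satisfying the hypotheses of Theorem~\ref{thm:game} such that $\min_{\zeta\in\Z}\pi^\top A_D\zeta=-\loss_D(\pi)$ for all $D$ and $\pi$.
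\end{lemma}

\begin{proof}
Let $J=\Y^{k+1}$, and let $\Z$ be the convex hull of the distributions $e_y\otimes(\pi')^{\otimes k}$ for $y\in\Y$ and $\pi'\in\Delta(\Y)$. For $j=(y,z_1,\dots,z_k)$, define
\[
A_\omega(z,j)=\E\Big[(k-1)\prod_{i\le k}b_{z_i}-k\,b_z\prod_{i<k}b_{z_i}\Big],
\]
where $b$ is computed for the opponent $y$. At $\zeta=e_y\otimes(\pi')^{\otimes k}$, convexity of $X\mapsto X^k$ gives
\[
-\pi^\top A_\omega\zeta=\E\big[kX_\pi X_{\pi'}^{k-1}-(k-1)X_{\pi'}^k\big]\le\ell_\omega(y,\pi),
\]
with equality for all types when $\pi'=\pi$. This proves the identity.

For the factorization, draw one utility $W_z$ per response, independently of $W$. Let $\tau$ be the ranking of $\Y$ that these utilities induce. Replacing the factor $b_z$ by $\mathbf 1[W_z<W]$ does not change $A_\omega(z,j)$. As functions of $z$, both this indicator and the constant $1$ are indicators of bottom segments of $\tau$. Conditioning on $\tau$ therefore gives
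\[
A_\omega=\sum_\tau\Pr[\tau]\,T_\tau C_\tau ,
\]
where the columns of $T_\tau$ are the indicators of the bottom segments of $\tau$, and each column of $C_\tau$ has $\ell_1$-norm at most $2k$.

Let $h=1+\lceil\log_2m\rceil$. Each position lies in at most $h$ dyadic intervals, and each bottom segment is a disjoint union of at most $h$ of them. Hence $T_\tau$ is $h$-factorizable. After rescaling the two factors, $T_\tau C_\tau$ is $2kh$-factorizable. Concatenating these factorizations with weights $\sqrt{\Pr[\tau]}$ gives the same bound for $A_\omega$. Finally, $\Gamma\ge(k+1)\ln m=\ln|J|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Apply Theorem~\ref{thm:game} to the game of Lemma~\ref{lem:reduce} with $N=c\,(\eps n/k^2)^{2/3}/\ln(mn)$, where $c$ is a small absolute constant. If $N<1$, the claimed bound is trivial. Otherwise, part (2) makes one sample $(\eps/k,0)$-differentially private, so the rule is $(\eps,0)$-private. By part (1) and Lemma~\ref{lem:basic}(3), its excess loss is at most $8\Gamma/N$.
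\end{proof}

\subsection{The Rule and Its Accuracy}
The rest of this section proves Theorem~\ref{thm:game}. Fix a factorization for each type, and write $A_{\omega_v}=\Phi_v\Psi_v$. Give user $v$ a weight $\sigma_v\in[0,n^{-1/2}]$. The rule uses $\sigma_v=n^{-1/2}$, and the smaller weights serve only to interpolate between datasets. Set
\[
\Phi=\begin{pmatrix}\sigma_1\Phi_1&\cdots&\sigma_n\Phi_n\end{pmatrix},\qquad
\Psi=\begin{pmatrix}\sigma_1\Psi_1^\top&\cdots&\sigma_n\Psi_n^\top\end{pmatrix}^{\!\top},\qquad A=\Phi\Psi .
\]
The rows of $\Phi$ and the columns of $\Psi$ have squared norm at most $\Gamma$. At full weights, $A=A_D$.

Let $\Ent(\zeta)=\sum_j\zeta_j\ln(|J|\zeta_j)\in[0,\Gamma]$. For $x=(x_1,\dots,x_n)$ in the domain of $\Phi$ and a shift $s\in\R^\Y$, define
\begin{equation}\label{eq:U}
U_s(x)=N\lse(\Phi x+s)+\min_{\zeta\in\Z}\Big\{\tfrac12|g|^2+N\lse(-\Phi g)+N\Ent(\zeta)\Big\},\qquad g:=x-N\Psi\zeta .
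\end{equation}
Write $U=U_0$. From now on, expectations are over $x$ with density proportional to $e^{-U(x)}$. This density has Gaussian tails. The rule is
\begin{equation}\label{eq:rule}
p(x)=\sm(\Phi x),\qquad M=\E[p(x)],\qquad \pi_D(y)=\frac{M_y+1/(mN)}{1+1/N}.
\end{equation}
The logits $\Phi x=NA\zeta+\Phi g$ are noisy payoffs against an opponent $\zeta$. The term $\lse(-\Phi g)$ prevents the noise from lowering those payoffs at no cost.

\begin{proof}[Proof of Theorem~\ref{thm:game}(1)]
Define
\[
V(s)=-\frac1N\ln\int e^{-U_s(x)}dx,\qquad \val(s)=\min_{\zeta\in\Z}\max_y\,(NA\zeta+s)_y .
\]
The function $U_s(x)$ is jointly convex in $(s,x)$, so $V$ is convex by Pr\'ekopa's theorem. Also $\nabla V(0)=M$. We claim that, for every $s$,
\begin{equation}\label{eq:sandwich}
\val(s)-2\Gamma\le V(s)\le\val(s)+4\Gamma .
\end{equation}

For the left inequality, note that $\lse(\Phi x+s)+\lse(-\Phi g)\ge\max_y(NA\zeta+s)_y$. Hence
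\[
U_s(x)\ge N\val(s)+\tfrac12\operatorname{dist}(x,N\Psi\Z)^2 .
\]
The set $N\Psi\Z$ lies in the convex hull of $|J|$ vectors of norm at most $N\sqrt\Gamma$. Its Gaussian width is therefore at most $N\sqrt{2\Gamma\ln|J|}\le2N\Gamma$, and~\eqref{eq:vitale} gives the claim.

For the right inequality, substitute into~\eqref{eq:U} a fixed $\zeta$ attaining $\val(s)$. This gives
\[
U_s(x)\le N\val(s)+N\Gamma+\tfrac12|g|^2+N\lse(\Phi g)+N\lse(-\Phi g).
\]
For a standard Gaussian $g$, each of $\lse(\pm\Phi g)$ has mean at most $\ln m+\Gamma/2\le3\Gamma/2$. Jensen's inequality now gives the claim.

Finally, fix $\zeta\in\Z$ and take $s=-NA\zeta$, so that $\val(s)\le0$. By convexity and~\eqref{eq:sandwich},
\[
N\,M^\top A\zeta\ge V(0)-V(s)\ge\val(0)-6\Gamma\ge N\max_\pi\min_{\zeta'\in\Z}\pi^\top A\zeta'-6\Gamma .
\]
The entries of $A$ lie in $[-\Gamma,\Gamma]$, so passing from $M$ to $\pi_D$ costs at most $2\Gamma/N$.
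\end{proof}

\subsection{Privacy of the Rule}
Let $\zeta(x)$ be the unique minimizer in~\eqref{eq:U}, let $g(x)=x-N\Psi\zeta(x)$, and let $q(x)=\sm(-\Phi g(x))$. Fix a user $v$ and write $\sigma=\sigma_v$. We will differentiate $M$ with respect to $\sigma$. Define
\[
P=\Phi_v^\top p,\qquad Q=\Phi_v^\top q,\qquad Z=\Psi_v\zeta,\qquad S=2\ip PZ-|P-Q|^2 .
\]
Each of $P,Q,Z$ has norm at most $\sqrt\Gamma$. Below, $\nabla$ and $\dv$ act only on the block $x_v$. The first lemma controls the lower-order terms.

\begin{lemma}\label{lem:div}
The functions $P,Q,Z$ are Lipschitz in $x$. Almost everywhere, $|\dv P|\le\sigma\Gamma$ and $|\dv(Q+Z)|\le2\sigma\Gamma$.
\end{lemma}

The leading term of the derivative involves $S$. The next lemma shows that $S$ fluctuates only at scale $N^{-1/2}$. This is what reduces the sensitivity from $N^2/n$ to $N^{3/2}/n$.

\begin{lemma}\label{lem:conc}
For every response $y$, we have $|\Cov(p_y,S)|\le16\,\Gamma M_y\sqrt{\ln(1/M_y)/N}$.
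\end{lemma}

\begin{proof}
Take two points $x,x'$, use primes for values at $x'$, and put
\[
\rho^2=\|p-p'\|_1^2+\|q-q'\|_1^2+\|\zeta-\zeta'\|_1^2 .
\]
Any logit vectors $a,a'$ with softmax distributions $p,p'$ satisfy
\[
\lse(a)+\lse(a')-2\lse\big(\tfrac{a+a'}2\big)=-2\ln\sum_y\sqrt{p_yp'_y}\ge\sum_y\Big(\sqrt{p_y}-\sqrt{p'_y}\Big)^2\ge\tfrac14\|p-p'\|_1^2 .
\]
By Pinsker's inequality, $\Ent(\zeta)+\Ent(\zeta')-2\Ent(\frac{\zeta+\zeta'}2)\ge\frac14\|\zeta-\zeta'\|_1^2$. Using $\frac{\zeta+\zeta'}2$ as a feasible point in~\eqref{eq:U} at $\frac{x+x'}2$, we obtain
\[
U(x)+U(x')-2U\big(\tfrac{x+x'}2\big)\ge N\rho^2/4 .
\]
On the other hand,
\[
|S-S'|\le\Gamma\big(6\|p-p'\|_1+4\|q-q'\|_1+2\|\zeta-\zeta'\|_1\big)\le8\Gamma\rho .
\]
For every real $\lambda$ we have $8\Gamma|\lambda|\rho-N\rho^2/4\le64\Gamma^2\lambda^2/N$. The Pr\'ekopa--Leindler inequality, applied to $e^{\lambda S-U}$ and $e^{-\lambda S-U}$, thus gives $\E e^{\lambda S}\,\E e^{-\lambda S}\le e^{64\Gamma^2\lambda^2/N}$. By Jensen's inequality,
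\[
\E e^{\lambda(S-\E S)}\le e^{64\Gamma^2\lambda^2/N}.
\]
Now reweight the distribution of $x$ by $p_y/M_y$, which is at most $1/M_y$. Jensen's inequality under the new distribution gives
\[
\lambda\Cov(p_y,S)/M_y\le\ln(1/M_y)+64\Gamma^2\lambda^2/N .
\]
Optimizing over $\lambda$ of either sign proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:game}(2)]
Let $Y=N(P-Q-Z)$. Then $|Y|\le3N\sqrt\Gamma$, and Lemma~\ref{lem:div} gives $|\dv Y|\le3\sigma N\Gamma$.

The minimizer in~\eqref{eq:U} is unique, so by Danskin's theorem we may differentiate $U$ while holding $\zeta$ fixed. Using $g_v=x_v-N\sigma Z$, we find
\begin{align*}
\nabla U&=g_v+N\sigma(P-Q)=x_v+\sigma Y,\\
\partial_\sigma U&=N\ip P{x_v}-N\ip Q{x_v-2N\sigma Z}-N\ip{x_v-N\sigma Z}Z=\ip Y{\nabla U}+\sigma N^2S .
\end{align*}
Let $B$ be row $y$ of $\Phi_v$ minus $P$, so $|B|\le2\sqrt\Gamma$. Then
\[
\nabla p_y=\sigma p_yB,\qquad\partial_\sigma p_y=p_y\ip B{x_v}=p_y\ip B{\nabla U-\sigma Y}.
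\]
These derivatives grow at most linearly in $|x|$, so we may differentiate under the integral:
\begin{equation}\label{eq:three}
\partial_\sigma M_y=\E[\partial_\sigma p_y]-\Cov\big(p_y,\ip Y{\nabla U}\big)-\sigma N^2\Cov(p_y,S).
\end{equation}
Integration by parts gives $\E\ip F{\nabla U}=\E\dv F$ for every bounded Lipschitz vector field $F$. Applying this to $p_yB$, $p_yY$ and $Y$ yields
\begin{align*}
\big|\E[\partial_\sigma p_y]\big|&=\big|\E\big[p_y\big(\sigma|B|^2-\dv P-\sigma\ip BY\big)\big]\big|\le11\sigma N\Gamma M_y,\\
\big|\Cov\big(p_y,\ip Y{\nabla U}\big)\big|&=\big|\E\big[p_y\big(\dv Y+\sigma\ip BY\big)\big]-M_y\E\dv Y\big|\le12\sigma N\Gamma M_y .
\end{align*}
Lemma~\ref{lem:conc} bounds the last term of~\eqref{eq:three}. Since $t\sqrt{\ln(e/t)}$ is increasing on $(0,1]$, we conclude that
\[
|\partial_\sigma M_y|\le40\sigma\Gamma N^{3/2}M_y\sqrt{\ln(e/M_y)}\le40\sigma\Gamma N^{3/2}\Big(M_y+\frac1{mN}\Big)\sqrt{\ln(emN)} .
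\]
As $\sigma$ moves from $n^{-1/2}$ to $0$, the logarithm of the probability in~\eqref{eq:rule} therefore changes by at most $20\,\Gamma N^{3/2}\sqrt{\ln(emN)}/n$. At $\sigma=0$, the block $x_v$ is an independent Gaussian and $M$ does not depend on the type of user $v$. Comparing both $D$ and $D'$ with this common point finishes the proof.
\end{proof}

\section{Tightness of the Rate $(\eps n)^{-2/3}$}\label{sec:lower}
\begin{theorem}[Lower Bound]\label{thm:lower}
For every $k\ge1$ there are $c_k,C_k>0$ such that the following holds when $\eps n\ge C_k$, $m\ge n$ and $\delta\le1/n$. If one sample from $\pi_D$ is $(\eps,\delta)$-differentially private, then the rule has excess loss at least $c_k(\eps n)^{-2/3}$.
\end{theorem}

The theorem also covers randomized training followed by independent sampling. By convexity, the loss of the mean policy is at most the loss of such a procedure, and one sample from the mean policy is private.

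\begin{proof}
Throughout the proof, constants depend only on $k$, and $\eps n$ is sufficiently large.

\textbf{Two perturbations.} For $i\in\{1,2\}$ let $G_i(u)=u^i(1-u)$ on $[0,1]$. Since $|G_i'|\le1$, each function $u\pm G_i(u)$ is a distribution function. Put $\theta_0=k\int_0^1u^{k-1}G_2\,du>0$ and
\[
\theta_{ij}=k\int_0^1u^{k-1}G_i'G_j\,du=\frac{k\,(i-j+1-k)}{(k+i+j-1)(k+i+j)(k+i+j+1)} .
\]
We have $\theta_{12}<0$. The matrix $\Theta=(\theta_{ij})$ has positive determinant. This is immediate for $k=1$, and for $k\ge2$ it follows from $(k-1)^2>k(k-2)$ and $(k+1)(k+5)<(k+2)(k+4)$. Let
\[
\kappa=-\theta_0\theta_{12}/\det\Theta>0,\qquad K=120/\kappa,\qquad r=\lceil1/\eps\rceil .
\]
Let $d=4^t$ be the least power of four with $rd^{3/2}/n\ge K$, and set $\rho=r\sqrt d/n$. Then
\[
K\le\rho d\le8K,\qquad d\asymp(\eps n)^{2/3},\qquad(r+2)d\le n/2 .
\]

\textbf{Two orthogonal families.} Let $H_4$ be the $4\times4$ Sylvester Hadamard matrix, and let $\Sigma_4=\mathbf 1\mathbf 1^\top-2I$ have the same size. Both $\Sigma_4$ and $H_4\Sigma_4/2$ have entries $\pm1$, and $\Sigma_4\Sigma_4^\top=4I$. Define
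\[
H=H_4^{\otimes t},\qquad R=H/\sqrt d,\qquad\Sigma=\Sigma_4^{\otimes t}.
\]
Then $R$ is symmetric and orthogonal, $\Sigma\Sigma^\top=dI$, and both $\Sigma$ and $R\Sigma$ have entries $\pm1$.

\textbf{The datasets.} Designate $4d$ responses $\mathsf a_j^\pm,\mathsf b_j^\pm$ for $j\in[d]$. We describe a type by writing the distribution function of the utility of $y$ as $u+\Delta_y(u)$, with $\Delta_y=0$ unless stated otherwise. For $c\in\{0,1\}^d$, the dataset $D_c$ contains the following users.
\begin{itemize}
\item For each of the $2d$ columns $\chi$ of $\Sigma$ and $-\Sigma$, there are $\lceil n/(4d)\rceil$ users with
\[
\Delta_{\mathsf a_j^\pm}=\pm\chi_jG_1,\qquad\Delta_{\mathsf b_j^\pm}=\pm(R\chi)_jG_2 .
\]
These users form a fraction $w\in[\frac12,1]$ of the dataset and do not depend on $c$.
\item For each $i\in[d]$, there are $r$ users with $\Delta_{\mathsf b_j^\pm}=\pm c_iH_{ij}G_2$ for all $j$.
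\item All remaining users have $\Delta\equiv0$.
\end{itemize}
Changing one bit of $c$ changes $r$ users.

\textbf{Small loss forces a linear system.} Let $\alpha$ be the excess loss of the rule, and let $\pi=\pi_{D_c}$. Define
\[
x_j=\pi(\mathsf a_j^+)-\pi(\mathsf a_j^-),\qquad z_j=\pi(\mathsf b_j^+)-\pi(\mathsf b_j^-),\qquad\xi=(x,z).
\]
For a user of type $\omega$, put $\Delta_\pi=\sum_y\pi(y)\Delta_y$. The tangent inequality for the $k$th power and an integration by parts give
\[
\ell_\omega(y,\pi)=\int_0^1(u+\Delta_\pi)^k(1+\Delta_y')\,du\ge\frac1{k+1}+k\int_0^1u^{k-1}\big(\Delta_\pi-\Delta_y+\Delta_\pi\Delta_y'\big)du .
\]
Average this over the users. Within the first group, $\chi$ has mean zero and second moment matrix $I$. The result is
\[
\alpha\ge\ip fz\pm\big(\mathcal B\xi+(0,Ez)-(0,f)\big)_i\qquad\text{for all }i\in[2d]\text{ and both signs},
\]
one inequality for each designated response, where
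\[
\mathcal B=w\begin{pmatrix}\theta_{11}I&\theta_{12}R\\\theta_{21}R&\theta_{22}I\end{pmatrix},\qquad f=\theta_0\rho\,Rc,\qquad E=\frac{r\theta_{22}}nH\diag(c)H .
\]
The matrix $\mathcal B$ is orthogonally similar to $w\,\Theta\otimes I$, so $\|\mathcal B^{-1}\|=O(1)$. Suppose $c\ne0$ and put $\mu=\rho|c|$. Then $|f|=O(\mu)$ and $\|E\|=O(\rho\sqrt d)=O(\mu\sqrt d)$. The vector $\xi^*=\mathcal B^{-1}(0,f)$ has norm $O(\mu)$, and its first block is $(\kappa/w)\rho c$. Bounding the Euclidean norm by $\sqrt{2d}$ times the maximum norm, we obtain
\[
|\xi-\xi^*|\le O(\sqrt d)\,\big(\alpha+\mu|\xi|\big).
\]
Since $|\xi|\le O(\mu)+|\xi-\xi^*|$, there is a constant $\eta>0$ such that
\begin{equation}\label{eq:forced}
\sqrt d\,\mu\le\eta\ \text{ and }\ \sqrt d\,\alpha\le\eta\mu\quad\Longrightarrow\quad|\xi-\xi^*|\le\frac{\kappa\mu}2\quad\Longrightarrow\quad\sum_ic_i\,\pi(\mathsf a_i^+)\ge\ip cx\ge\frac{\kappa\rho|c|^2}2 .
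\end{equation}

\textbf{The forced policy is not private.} Fix a constant $p\in(0,\frac12)$ with $8K\sqrt{2p}\le\eta$, and draw the bits of $c$ independently with mean $p$. Suppose that $\alpha\le\eta\rho\sqrt{p/2}$. With probability at least $\frac12$ we have $pd/2\le|c|^2\le2pd$, and then both premises of~\eqref{eq:forced} hold. Therefore
\[
\E_c\sum_ic_i\,\pi_{D_c}(\mathsf a_i^+)\ge\kappa\rho pd/8\ge15p .
\]
On the other hand, setting $c_i=1$ changes at most $r$ users, and $r\eps\le2$. Group privacy gives
\begin{equation}\label{eq:group}
\E_c\sum_ic_i\,\pi_{D_c}(\mathsf a_i^+)\le pe^2\sum_i\big(\E_c\,\pi_{D_c}(\mathsf a_i^+)+r\delta\big)\le pe^2(1+rd\delta)<15p .
\end{equation}
This contradiction shows that $\alpha>\eta\rho\sqrt{p/2}=\Omega(1/d)=\Omega((\eps n)^{-2/3})$.
\end{proof}

\subsection{Extension to Elections}
For $k=1$, the noisy users in the construction can be replaced by ranked ballots. The proof is in Appendix~\ref{app:lower}.

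\begin{corollary}[Private Maximal Lotteries]\label{cor:elections}
For elections with $n$ voters and $m$ candidates, there is an $(\eps,0)$-differentially private voting rule such that, for every candidate $y$, the expected fraction of voters who strictly prefer $y$ to the winner is at most
\[
\tfrac12+O\big(\ln^2(mn)\,(\eps n)^{-2/3}\big).
\]
If $m\ge n^2$ and $\eps n$ exceeds an absolute constant, then for every such rule this fraction is $\frac12+\Omega((\eps n)^{-2/3})$ for some election and some $y$.
\end{corollary}

\section{Conclusion and Discussion}
The optimal rate of U-alignment is compatible with differential privacy. For a fixed test-time budget, privacy lowers the win rate by $\widetilde\Theta((\eps n)^{-2/3})$. When $\eps$ is constant and $m$ is polynomial in $n$, this is smaller than the usual $n^{-1/2}$ error of estimating a win rate from $n$ users. For a growing budget, the number of users needed is nearly linear in $k$, and KL regularization alone achieves it.

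\paragraph{Limitations and discussions.}
Our guarantees protect one batch of $k$ responses to one prompt. Further batches consume further privacy budget, and the policy cannot be published. The rule of Section~\ref{sec:upper} is information-theoretic, and we do not claim an efficient implementation. For $k\ge2$, Theorem~\ref{thm:lower} uses noisy utilities and does not cover arbitrary multi-output policies.

We have determined the dependence on $\eps n$ for fixed $k$, and the dependence on $k$ for fixed relative accuracy. The joint dependence remains open. Theorem~\ref{thm:kl} achieves loss $\frac{1+\gamma}{k+1}$ with $\widetilde O(k\gamma^{-2}/\eps)$ users, and it is natural to ask whether $\widetilde O(k\gamma^{-3/2}/\eps)$ users suffice.

\appendix
\section{Missing Details in the Preliminaries}\label{app:prelim}
\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(1) The quantity $\E[X_\pi^j]$ is the probability that the first of $j+1$ exchangeable copies is the best.

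(2) Let $u(\pi',\pi)=\ip{\pi'}{\ell_\omega(\cdot,\pi)}$ and $c=\frac1{k+1}$. By (1), $u$ equals $c$ on the diagonal. Differentiating along the diagonal shows that the derivative of $u(\pi',\cdot)$ at $\pi'$ in the direction $\pi-\pi'$ is $c-u(\pi,\pi')$. Convexity in the second argument gives $u(\pi',\pi)\ge2c-u(\pi,\pi')$, which is the claim.

(3) By (1), every policy has loss at least $c$. A symmetric equilibrium $\pi$ of the finite $(k+1)$-player game exists by Nash's theorem. No deviation from it earns more than $c$, so $\loss_D(\pi)=c$.
\end{proof}

\section{Missing Proofs in Section~\ref{sec:kl}}\label{app:kl}
\begin{proof}[Proof of Proposition~\ref{prop:linear}]
Start with $n$ users whose utilities are all uniform on $[0,1]$. Some response $y$ appears in the output with probability at most $k/m$. Let $r=\lceil1/\eps\rceil\le n/64$, and change $r$ of the users so that their utility for $y$ is uniform on $[1,2]$. By group privacy, $y$ now appears with probability at most $e^2(k/m+r\delta)<\frac14$. Hence $y$ beats the whole output with probability at least
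\[
\Big(1-\frac rn\Big)\frac1{k+1}+\frac{3r}{4n}\ge\frac1{k+1}+\frac1{4\eps n}.
\]
For the last statement, choose $y$ with $\pi_D(y)\le1/m$. After the change its mass is at most $e^2/m$, so it appears among $k$ samples with probability less than $\frac14$. The same calculation applies.
\end{proof}

\section{Missing Proofs in Section~\ref{sec:upper}}\label{app:upper}
\begin{proof}[Proof of Lemma~\ref{lem:div}]
The function $P$ is smooth and Lipschitz, and
\[
\dv P=\sigma\operatorname{tr}\big(\Phi_v^\top(\diag(p)-pp^\top)\Phi_v\big)\in[0,\sigma\Gamma].
\]
The minimizer $\zeta(x)$ has full support, because $\Z$ contains the uniform distribution and $t\ln t$ has slope $-\infty$ at zero. Its optimality condition is
\[
\ip{\ln\zeta-\Psi^\top g+NA^\top q}{\zeta'-\zeta}\ge0\qquad\text{for all }\zeta'\in\Z .
\]
Let $\Delta$ denote the difference between values at two points $x,x'$. Adding their optimality conditions and using $\Delta g=\Delta x-N\Psi\Delta\zeta$ gives
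\[
\ip{\Delta\ln\zeta}{\Delta\zeta}\le\ip{\Psi^\top\Delta x}{\Delta\zeta}-N\Delta q^\top A\Delta\zeta .
\]
From $q=\sm(-\Phi x+NA\zeta)$ we get
\[
\ip{\Delta\ln q}{\Delta q}=-\ip{\Phi\Delta x}{\Delta q}+N\Delta q^\top A\Delta\zeta .
\]
The terms containing $A$ cancel in the sum:
\begin{equation}\label{eq:mono}
\ip{\Delta\ln\zeta}{\Delta\zeta}+\ip{\Delta\ln q}{\Delta q}\le\ip{\Psi^\top\Delta x}{\Delta\zeta}-\ip{\Phi\Delta x}{\Delta q}.
\end{equation}
By Pinsker's inequality, the left side is at least $\|\Delta\zeta\|_1^2+\|\Delta q\|_1^2$. Thus $\zeta$ and $q$ are Lipschitz, and hence differentiable almost everywhere.

At a point of differentiability, let $i$ index a coordinate of the block $x_v$, and put
\[
a_i^2=\sum_j\frac{(\partial_i\zeta_j)^2}{\zeta_j}+\sum_y\frac{(\partial_iq_y)^2}{q_y},\qquad
s_i^2=\sum_j\zeta_j(\Psi_v)_{ij}^2+\sum_yq_y(\Phi_v)_{yi}^2 .
\]
Passing to the limit in~\eqref{eq:mono} and applying Cauchy--Schwarz gives $a_i^2\le\sigma s_ia_i$. Another application of Cauchy--Schwarz gives $|\partial_i(Q+Z)_i|\le s_ia_i\le\sigma s_i^2$. The lemma follows because $\sum_is_i^2\le2\Gamma$.
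\end{proof}

\section{Missing Proofs in Section~\ref{sec:lower}}\label{app:lower}
\begin{proof}[Proof of Corollary~\ref{cor:elections}]
The upper bound is Theorem~\ref{thm:upper} with $k=1$.

For the lower bound, consider a type from the proof of Theorem~\ref{thm:lower}. It divides the responses into classes according to which of the five distribution functions $u$, $u\pm G_1$, $u\pm G_2$ they have. Order the classes by drawing one utility for each. These functions are polynomials with integer coefficients, so the probability of every order is a multiple of $1/B$ for an absolute constant $B$. List $B$ orders with these frequencies. Refine each in two ways, using a fixed order within each class and its reverse. The resulting $2B$ rankings reproduce the type's win probability exactly for every pair of distinct responses.

Now run the construction with $n'=\lfloor n/(2B)\rfloor$ users and only the $4d\le n$ designated responses. Divide the $m$ candidates into $4d$ groups of size at least $n$, and treat the members of a group as clones with the same utility distribution. Replace each user by $2B$ rankings as above, and add fewer than $2B$ fixed voters to reach $n$.

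Given a private voting rule, sum its probabilities over each group of clones. This defines a $(2B\eps,0)$-private rule on the datasets $D_c$. Let an opponent play a uniformly random clone of a designated response. It coincides with the winner with probability at most $1/n$, and the added voters change its win rate by $O(1/n)$. So its strict win rate in the election differs from its win rate in $D_c$ by $O(1/n)$.

The proof of Theorem~\ref{thm:lower} uses privacy only in~\eqref{eq:group}, where the bound now becomes $pe^{4B}$. Enlarging the constant $K$ restores the contradiction. The excess is therefore $\Omega((\eps n)^{-2/3})-O(1/n)=\Omega((\eps n)^{-2/3})$.
\end{proof}

\end{document}
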